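# A Square-Root Law for Spectral Universality in Lipschitz Neural Networks, with an Extension to Bayesian Training

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The spectral universality assumption (SUA) treats the Mercer eigenfunctions of a kernel as independent Gaussian variables. We prove its finite-dimensional form for the kernel of a network of width $N$, with eigenfunctions taken with respect to the $P$ training inputs. We assume that $N=O(P)$ and that the features are an $O(1)$-Lipschitz function of a Gaussian vector, and we consider eigenvalues of the features' second-moment matrix that are bounded away from zero. For any weights independent of the training set, it suffices to discard $O(\sqrt P)$ eigenfunctions in expectation. Every fixed-size tuple of the others is then nearly standard Gaussian on the training inputs, and nearly jointly Gaussian at a test input. The bound is sharp: there are $o(N)$ exceptions when $P=o(N^2)$, and there can be order $N$ when $P\propto N^2$. Learning adds $O((P\mathcal I)^{1/3})$ exceptions, where $\mathcal I$ is the mutual information between weights and inputs. For deep Bayesian networks in the linear-width regime, at positive temperature and with arbitrary labels of bounded second moment, this gives $O(P^{2/3})$ exceptions in probability.

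## 1 INTRODUCTION

The last hidden layer of a neural network defines a kernel. Given the hidden weights, a Bayesian neural network (BNN) with Gaussian readout and likelihood performs Gaussian process regression with this kernel. For random weights its eigenvalues are well understood (Louart et al., 2018; Fan & Wang, 2020). Its eigenfunctions are usually handled by the *spectral universality assumption* (SUA), which replaces their values by independent Gaussians. The same assumption appears in standard derivations of kernel learning curves (Canatar et al., 2021; Simon et al., 2023).

El Harzli & Cuenca Grau (2025) brought the SUA to finite-width BNNs. They decompose the kernel with respect to the training inputs, assume that the eigenfunctions are Gaussian at training and test points, and relate this assumption to the renormalisation theory of Li & Sompolinsky (2021). They consider the linear-width regime $P\propto N\propto N_0$ and the sublinear-width regime $P\propto NN_0$, where $N_0$ is the input dimension. They leave open when the eigenfunctions of a nonlinear network are in fact Gaussian.

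Gaussian limits for eigenvectors are known for matrices built from independent entries (Tao & Vu, 2012; Bloemendal et al., 2016; Bourgade & Yau, 2017; Benigni & Lopatto, 2026). Hidden units, however, depend on one another nonlinearly. For such features, Fan et al. (2026) and Ma & Misiakiewicz (2026) recently proved anisotropic local laws. These bound the size of eigenvector entries without identifying their distribution. They also require independent rows, a property that training destroys.

Test points raise a separate difficulty, since the value of an eigenfunction there is a projection of a non-Gaussian vector. Most projections are Gaussian (Diaconis & Freedman, 1984), but the eigenvectors could be among those that are not. Universality results for learning obtain the required central limit theorem from the structure of the model or take it as a hypothesis (Hu & Lu, 2023; Montanari & Saeed, 2022).

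**Our Contributions** We assume $N=O(P)$ and features that are an $O(1)$-Lipschitz function of a Gaussian vector, and we restrict attention to eigenvalues bounded away from zero.

First, we show that for weights independent of the sample, all but $O(\sqrt P)$ eigenfunctions are approximately jointly Gaussian, any fixed number at a time, at both training and test points (Theorem 3.3). The weights need not be random, and no regularity of the spectrum is required. Second, we extend this to learned weights. In particular, a linear-width BNN trained at positive temperature has $O(P^{2/3})$ exceptions, whether or not its prior fits the labels (Theorem 3.9). Third, we show that $\sqrt P$ is optimal, using a network in the sublinear-width regime for which a positive expected fraction of the eigenfunctions is non-Gaussian (Theorem 3.10).

To our knowledge, Gaussianity of the eigenfunctions was not previously known for deep nonlinear networks, even at initialisation.

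## 2 PRELIMINARIES

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\mathbb B$ for the unit ball. Distances between laws are measured in the bounded-Lipschitz metric, which metrises weak convergence.

**Neural networks.** A network with $L$ layers computes $x^\ell=\sigma^\ell(W^\ell x^{\ell-1}+b^\ell)\in\mathbb R^N$ for $1\le \ell<L$, starting from $x^0=x\in\mathbb R^{N_0}$. Its output is $f(x)=W^Lx^{L-1}$. We collect the hidden parameters in $\Theta$ and call $\phi(\Theta,x)=x^{L-1}$ the feature map. Sections 3.1–3.4 apply to any measurable family of feature maps.

**Training set.** The inputs $X=(x_1,\dots,x_P)$ are $x_\mu=h(\xi_\mu)$, where $h$ is deterministic and the $\xi_\mu$ are independent standard Gaussian vectors of any dimension. This includes Gaussian data and data produced by generative networks (Seddik et al., 2020). A test input $x^*$ has the same law and is independent of everything else. The parameters may depend on the data, and $\mathcal I$ denotes the mutual information between $\Theta$ and $X$.

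**Kernels.** Let $(\lambda_k,v_k)_{k\le N}$ be the eigenvalues and orthonormal eigenvectors of $\frac1P\sum_\mu\phi(\Theta,x_\mu)\phi(\Theta,x_\mu)^T$. With respect to the empirical distribution of the inputs, the kernel $\frac1N\langle\phi(\Theta,x),\phi(\Theta,x')\rangle$ has Mercer eigenvalues $\lambda_k/N$ and eigenfunctions
$$\varphi_k(x)=\lambda_k^{-1/2}\langle v_k,\phi(\Theta,x)\rangle\qquad(\lambda_k>0).$$
We set $\mathcal K_\varepsilon=\{k:\lambda_k\ge\varepsilon\}$. The *training law* of a tuple of eigenfunctions is its empirical distribution over $x_1,\dots,x_P$. Its *test law* is its distribution at $x^*$, given $\Theta$ and $X$.

**BNNs.** The prior $p$ has independent weights $W^\ell_{ij}\sim\mathcal N(0,1/\text{fan-in})$ and biases $\mathcal N(0,1)$. At temperature $T>0$ the loss is $\mathcal L=\frac1{2T}\sum_\mu(y_\mu-f(x_\mu))^2$. The posterior, proportional to $e^{-\mathcal L}p$, minimises the free energy $\mathcal F(Q)=\mathrm{KL}(Q\|p)+\mathbb E_Q\mathcal L$.

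**Gaussian inequalities.** Let $\xi$ be a standard Gaussian vector. We use the following facts (Ledoux, 2001; Vershynin, 2018).

- *Concentration.* A 1-Lipschitz function of $\xi$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- *Poincaré.* $\|f-\mathbb Ef\|_{L^q}\le C_q\|\nabla f\|_{L^q}$ for $q=2,4$, with $C_2=1$.
- *Transport* (Talagrand, 1996). A vector whose law has relative entropy $H$ with respect to that of $\xi$ can be coupled with $\xi$ at mean squared distance at most $2H$.
- *Width.* The width $\mathsf w(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}\langle t,\xi\rangle$ satisfies $\mathsf w(A\mathcal T)\le\|A\|\,\mathsf w(\mathcal T)$. By Sudakov's inequality, $\mathcal T$ has a $\rho$-net of log-cardinality at most $C\,\mathsf w(\mathcal T)^2/\rho^2$.

The first two facts pass to 1-Lipschitz images of $\xi$.

## 3 SPECTRAL UNIVERSALITY FOR NONLINEAR NETWORKS

We fix a constant $\Lambda\ge1$ and make two assumptions.

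**Assumption 3.1 (Lipschitz features).** Almost surely, $\xi\mapsto\phi(\Theta,h(\xi))$ is $\Lambda$-Lipschitz.

**Assumption 3.2 (At most linear width).** $N\le\Lambda P$.

Assumption 3.1 holds at fixed depth whenever $h$ and the activations have bounded Lipschitz constants and the weight matrices have bounded operator norms. The biases are unrestricted.

### 3.1 THE SQUARE-ROOT LAW

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold, and let $\varepsilon\in(0,1)$ and $r\ge1$. There are a constant $C=C(\varepsilon,r,\Lambda)$ and a random set of indices $\mathcal X$ with*
$$\mathbb E|\mathcal X|\le C\left(\sqrt P+(P\mathcal I)^{1/3}\right)\tag{1}$$
*such that, for all $s\le r$ and all distinct $k_1,\dots,k_s\in\mathcal K_\varepsilon\setminus\mathcal X$:*

1. *the training law of $(\varphi_{k_1},\dots,\varphi_{k_s})$ is within $\varepsilon$ of $\mathcal N(0,\mathrm{Id}_s)$;*
2. *its test law is within $\varepsilon$ of the centred Gaussian law with the same covariance.*

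The test covariances $\Gamma_{kl}$ satisfy $\sum_{l\in\mathcal K_\varepsilon}\Gamma_{kl}^2\le\Lambda^4/\varepsilon^2$ for $k\in\mathcal K_\varepsilon$, because the feature covariance has norm at most $\Lambda^2$. Each eigenfunction is therefore nearly uncorrelated with all but boundedly many others at a test point. The test variance need not equal the training variance: for features with identity covariance, $\Gamma_{kk}=1/\lambda_k$.

The usual entrywise form of the SUA follows.

**Corollary 3.4.** *Under Assumptions 3.1 and 3.2, fix $\varepsilon$ and $r$, and suppose that $|\mathcal K_\varepsilon|/(\sqrt P+(P\mathcal I)^{1/3})\to\infty$ in probability. Draw $k_1,\dots,k_r$ from $\mathcal K_\varepsilon$ and $\mu_1,\dots,\mu_r$ from $\{1,\dots,P\}$, uniformly and independently. Then $(\varphi_{k_i}(x_{\mu_j}))_{i,j\le r}$ converges in distribution to an array of independent standard Gaussians.*

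*Proof.* Apply Theorem 3.3 with any $\varepsilon'<\varepsilon$. With probability tending to one, the $k_i$ are distinct and avoid $\mathcal X$. Given $\Theta$, $X$ and these indices, the columns of the array are independent draws from the training law. Now let $\varepsilon'\to0$. ∎

The proof of Theorem 3.3 has three parts. We show that a projection of the features is Gaussian unless its direction correlates with a set of small entropy. We then show that few eigenvectors correlate with this set. Finally, we transfer the conclusion to the training inputs.

**Setting for the proof.** Dividing $\phi$ by $\Lambda$ leaves the eigenfunctions unchanged. After decreasing $\varepsilon$, we may thus take the Lipschitz constant to be 1. We may also take $\Theta$ conditionally independent of $(\xi_\mu)$ given $X$.

Condition on $\Theta$, and let $H$ be the relative entropy of the conditional law of $(\xi_\mu)_{\mu\le P}$ with respect to the standard Gaussian. Then $\mathbb EH=\mathcal I$. By Jensen's inequality, it suffices to prove (1) conditionally, with $H$ in place of $\mathcal I$. We may assume that $H\le P^2$ and that $P$ is large, since otherwise all indices can be discarded.

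Put $m=\mathbb E\phi(\Theta,x^*)$, $g=\phi(\Theta,x^*)-m$ and $\Sigma=\mathbb Egg^T\preceq\mathrm{Id}$. Let $F\in\mathbb R^{P\times N}$ have rows $\phi(\Theta,x_\mu)/\sqrt P$, and write
$$F=Z+em^T,\qquad e=(1,\dots,1)^T/\sqrt P .$$
The transport inequality couples $Z$ with a matrix $Z'$ whose rows are *independent* copies of $g/\sqrt P$, so that
$$\mathbb E\|Z-Z'\|_F^2\le2H/P.\tag{2}$$
This use of mutual information is in the spirit of Xu & Raginsky (2017).

The matrix $Z'$ is a $P^{-1/2}$-Lipschitz image of a standard Gaussian vector. A net argument gives $C_0=C_0(\Lambda)\ge1$ with $\mathbb P(\|Z'\|>C_0)\le e^{-P}$. We set $a=\min\{\varepsilon,(C_0+1)^{-2}\}$. Constants $C,c$ may depend on $a$, $r$ and $\Lambda$.

### 3.2 GAUSSIAN DIRECTIONS

Let $\kappa_k$ be the $k$-th cumulant tensor of $g$. Define
$$\mathcal C=\left\{\frac{2^{-k}}{(k-1)!}\,\kappa_k(w_1,\dots,w_{k-1},\cdot)\;:\;k\ge3,\ w_i\in\mathbb B\right\}\subset\mathbb R^N,$$
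$$\|v\|_{\mathcal C}=\sup_{b\in\mathcal C}\langle b,v\rangle,\qquad\mathcal G_\tau=\{v\in\mathbb B:\|v\|_{\mathcal C}\le\tau\}.$$
Since $\mathcal C$ is symmetric, $\|\cdot\|_{\mathcal C}$ is a seminorm. It plays the role that the maximum norm plays for sums of independent variables.

**Lemma 3.5.**

*(a) We have $\mathcal C\subset\mathbb B$. For every orthogonal projection $\Pi$ of rank $D$ and every $\rho\in(0,1]$, the set $\Pi\mathcal C$ contains a $\rho$-net of log-cardinality at most $C\sqrt D\rho^{-3}$. Moreover, $\mathsf w(\mathcal C)\le CN^{2/5}$.*

*(b) For all $s\geq 1$ and $\delta>0$ there is $\tau=\tau(s,\delta)>0$ such that, for all $w_1,\dots,w_s\in\mathcal G_\tau$, the law of $(\langle w_i,g\rangle)_{i\le s}$ is within $\delta$ of the centred Gaussian law with the same covariance.*

*Proof.* Consider the Appell polynomials $\mathsf A_j(x)=\nabla_t^j\big[e^{\langle t,x\rangle}/\mathbb Ee^{\langle t,g\rangle}\big]_{t=0}$. For $j\ge1$ and a symmetric $j$-tensor $U$, differentiating the generating function gives
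$$\mathbb E\mathsf A_j(g)=0,\qquad\partial_i\langle\mathsf A_j,U\rangle=j\langle\mathsf A_{j-1},U(e_i,\cdot)\rangle,\qquad\kappa_{j+1}(w,\cdot)=\mathbb E\langle w,g\rangle\mathsf A_j(g).$$
By the Poincaré inequality and induction, $\mathbb E\langle\mathsf A_j(g),U\rangle^2\le(j!)^2\|U\|_F^2$. Hence $\|\kappa_{j+1}(w,\cdot)\|_F\le j!\,|w|$.

Fix $k\ge3$ and put $\mathsf T=2^{-k}\kappa_k/(k-1)!$. Contracting $\mathsf T$ with one or more vectors of $\mathbb B$ leaves a tensor of Frobenius norm at most $2^{-k}$. In particular $\mathcal C\subset\mathbb B$. Summing over an orthonormal basis of the range of $\Pi$ also gives $\|\Pi\mathsf T\|_F^2\le4^{-k}D$, where $\Pi$ acts on the last index.

We now use the Gaussian shift argument of Latała (2006). Assume $D\geq 1$. Let $w=(w_1,\dots,w_{k-1})\in\mathbb B^{k-1}$, let $\xi$ be standard Gaussian of the same shape, and set $t^2=\rho^2/\sqrt D$. Expanding by multilinearity into orthogonal terms,
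$$\mathbb E|\Pi\mathsf T(w+t\xi)-\Pi\mathsf T(w)|^2\le4^{-k}(2^{k-1}t^2+t^4D)\le\rho^2/8.$$
So $\Pi\mathsf T(w+t\xi)$ lies within $\rho/2$ of $\Pi\mathsf T(w)$ with probability at least $1/2$. By a change of measure and Cauchy–Schwarz, $\Pi\mathsf T(t\xi)$ does so with probability at least $\frac14e^{-k/t^2}$.

These events are disjoint for points $\Pi\mathsf T(w)$ that are more than $\rho$ apart. A maximal separated set therefore has at most $4e^{k\sqrt D/\rho^2}$ points. Orders with $2^{-k}\le\rho$ are covered by the point $0$, and a union over the other orders gives the net.

Taking $\Pi=\mathrm{Id}$ gives $\mathsf w(\mathcal C)\le\rho\sqrt N+CN^{1/4}\rho^{-3/2}$. The choice $\rho=N^{-1/10}$ completes (a).

For (b), every joint cumulant of order $k\ge3$ is at most $2^k(k-1)!\,\tau$ in absolute value. Along any sequence of examples with $\tau\to0$, pass to a subsequence on which the covariances converge and apply the method of moments. ∎

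### 3.3 MOST EIGENVECTORS ARE GAUSSIAN DIRECTIONS

For $\eta\in(0,1]$, let $\mathcal Z_\eta$ be the grid of points $z=a+j\eta+\mathrm i\eta$, $j\in\mathbb Z$, with real part in $[a,1/a]$. It has at most $C/\eta$ points. For $z\in\mathcal Z_\eta$ and a real matrix $U$, put
$$R_z(U)=\eta(U^TU-z)^{-1},\qquad A_z=\mathbb E\,R_z(Z')^*R_z(Z').$$
The matrix $A_z$ is a smoothed, averaged projection onto the eigenvalues within about $\eta$ of $\operatorname{Re}z$.

**Lemma 3.6.**

*(a) For real matrices of equal shape, $\sum_{z\in\mathcal Z_\eta}\|R_z(U)-R_z(U')\|_F^2\le C\eta^{-2}\|U-U'\|_F^2$. If $U-U'$ has rank one, each summand is at most 8.*

*(b) If $P\eta^2\ge1$, then $\operatorname{tr}A_z^4\le CP\eta^2$ for all $z\in\mathcal Z_\eta$.*

The proof is in Appendix A. By (a) and concentration, for $b\in\mathbb B$,
$$\mathbb P\left(|R_z(Z')b|>(b^TA_zb)^{1/2}+t\right)\le e^{-cP\eta^2t^2}.\tag{3}$$
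By (b), only $O(P\eta^2)$ directions carry substantial weight in a spectral window of length $\eta$. By Lemma 3.5, the entropy of $\mathcal C$ in those directions is only of order $\sqrt{P\eta^2}$. Thus (3) permits a union bound until $\eta$ is of order $P^{-1/2}$, at which point there are of order $\sqrt P$ windows.

**Proposition 3.7.** *For each $\tau\in(0,1)$, the expected number of $k$ with $\lambda_k\in[a,1/a]$ and $\|v_k\|_{\mathcal C}>\tau$ is at most $C_\tau(\sqrt P+(PH)^{1/3})$.*

*Proof.* Set $\rho=\tau/200$ and $n_0=\max\{n_*,(H^2/P)^{1/3}\}$, where $n_*$ is a large constant depending on $\tau$. If $n_0>P$ the claim is trivial. Otherwise put
$$n_j=4^jn_0,\qquad\eta_j=\sqrt{n_j/P},\qquad\rho_j=2^{-j/20}\rho\qquad(0\le j\le J),$$
where $J$ is maximal with $\eta_J\le1$. The intervals $I=[\operatorname{Re}z,\operatorname{Re}z+\eta_j)$, $z\in\mathcal Z_{\eta_j}$, form level $j$ of a nested family covering $[a,1/a]$. We write $R_I,A_I$ for $R_z,A_z$.

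*Deterministic subspaces.* We work downwards from level $J$. Let $U_I^+$ be the subspace assigned to the parent of $I$, or $\mathbb R^N$ if $I$ has level $J$. For $I$ of level $j$, split $U_I^+=U_I\oplus V_I$ orthogonally, where $U_I$ is spanned by the eigenvectors of the compression of $A_I$ to $U_I^+$ with eigenvalue above $\rho_j^2$. Assign $U_I$ to $I$.

By Lemma 3.6(b) and interlacing, and since $N\le4\Lambda n_J$, both $U_I$ and $U_I^+$ have dimension at most $Cn_j\rho_j^{-8}$. Lemma 3.5 gives a $\rho_j$-net $\mathcal N_I$ of $\Pi_{V_I}\mathcal C$ with $\log|\mathcal N_I|\le C\sqrt{n_j}\,\rho_j^{-7}$.

Call $b\in\mathcal N_I$ *bad* if $|R_I(Z')b|>2\rho_j$. Since $b^TA_Ib\le\rho_j^2$, inequality (3) bounds the expected number of bad points by
$$\exp\left(C\sqrt{n_j}\,\rho_j^{-7}-cn_j\rho_j^2\right)\le1.$$
The last inequality holds for large $n_*$, because $\sqrt{n_j}\,\rho_j^9\ge\sqrt{n_*}\,\rho^9$.

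*Discarding indices.* Let $I_j$ be the interval of level $j$ containing $\lambda_k$. We discard $k$ in three cases.

(i) For some $j$, $|(R_{I_j}(F)-R_{I_j}(Z'))v_k|>\rho_j$. By orthonormality, the count at level $j$ is at most $\rho_j^{-2}\sum_I\|R_I(F)-R_I(Z')\|_F^2$. By Lemma 3.6(a) and (2), its expectation is at most $C\rho_j^{-2}(\eta_j^{-1}+H/n_j)$.

(ii) For some $j$ and some bad $b\in\mathcal N_{I_j}$, $|\langle v_k,b\rangle|>\rho_j$. Each $b$ accounts for at most $\rho_j^{-2}$ indices. The expected count at level $j$ is thus at most $C\rho_j^{-2}\eta_j^{-1}$.

(iii) $|\Pi_{U_{I_0}}v_k|>\rho$. The count is at most $\rho^{-2}\sum_I\dim U_I\le C\rho^{-10}n_0/\eta_0$, where the sum runs over level 0.

The sums over $j$ are geometric. The expected total is therefore at most
$$C_\tau\big(\sqrt{Pn_0}+H/n_0\big)\le C_\tau\big(\sqrt P+(PH)^{1/3}\big).$$

*The remaining indices.* Suppose $k$ is kept. If $b\in\mathcal N_{I_j}$ is bad, then $|\langle v_k,b\rangle|\le\rho_j$. Otherwise, since $v_k$ is an eigenvector of $R_{I_j}(F)$ with eigenvalue of modulus at least $1/\sqrt2$,
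$$|\langle v_k,b\rangle|\le\sqrt2\,|b^TR_{I_j}(F)v_k|\le\sqrt2\,(2\rho_j+\rho_j)\le5\rho_j.$$
Hence $\|\Pi_{V_{I_j}}v_k\|_{\mathcal C}\le6\rho_j$. As $\mathbb R^N=U_{I_0}\oplus\bigoplus_jV_{I_j}$, we obtain $\|v_k\|_{\mathcal C}\le\rho+6\sum_j\rho_j\le\tau$. ∎

### 3.4 FROM TEST POINTS TO TRAINING POINTS

The eigenvectors depend on the training inputs, so Lemma 3.5(b) does not apply to the training law. As Backhausz & Szegedy (2019) do for random regular graphs, we treat all approximate eigenvectors at once. Define
$$\mathcal A_\tau(Z')=\{w\in\mathcal G_\tau:|(Z'^TZ'-E)w|\le\tau\text{ for some }E\in[a,1/a]\},$$
$$\Delta(u)=\Big|\frac1P\sum_\mu e^{\mathrm i\sqrt Pu_\mu}-e^{-|u|^2/2}\Big|\qquad(u\in\mathbb R^P).$$
The function $\Delta$ is 2-Lipschitz and at most 2.

**Proposition 3.8.** *For every $\delta>0$ there are $\tau>0$ and $P_0$, depending only on $\delta,r,a,\Lambda$, with the following property. If $P\ge P_0$, then with probability at least $3/4$,*
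$$\Delta\Big(Z'\sum_{i\le r}c_iw_i\Big)\le\delta\quad\text{for all }w_i\in\mathcal A_\tau(Z')\text{ and }|c_i|\le1/\delta.\tag{4}$$

The proof is in Appendix B.

*Proof of Theorem 3.3.* Choose $\delta>0$ small and take $\tau$ from Proposition 3.8. Decreasing $\tau$ preserves (4). Let $\Omega$ be the set of matrices of norm at most $C_0$ that satisfy (4).

The Frobenius distance from $Z'$ to $\Omega$ has variance at most $1/P$ and vanishes with probability at least $1/2$. Its second moment is therefore at most $2/P$. Together with (2), this provides $Z''\in\Omega$ with
$$\mathbb E\|Z-Z''\|_F^2\le C(1+H)/P.$$
Since $F=Z''+em^T+(Z-Z'')$, at most $1+\|Z-Z''\|_F^2$ eigenvalues exceed $1/a\ge(C_0+1)^2$. We discard them.

For $\lambda_k\in[a,1/a]$, put $u_k=Fv_k/\sqrt{\lambda_k}$. These vectors are orthonormal, and $\varphi_k(x_\mu)=\sqrt P\,u_k(\mu)$. Write $m=|m|\hat m$ with $|\hat m|=1$. The equations $Fv_k=\sqrt{\lambda_k}u_k$ and $F^Tu_k=\sqrt{\lambda_k}v_k$ give
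$$\langle m,v_k\rangle=\sqrt{\lambda_k}\langle e,u_k\rangle-\langle Z^Te,v_k\rangle,\qquad|m|\langle e,u_k\rangle=\sqrt{\lambda_k}\langle\hat m,v_k\rangle-\langle Z\hat m,u_k\rangle.$$
By Bessel's inequality, the squares of these quantities sum over $k$ to at most $C(1+\|Z\|^2)$, however large $m$ is. Consequently,
$$\sum_k\Big(|Z''v_k-\sqrt{\lambda_k}u_k|^2+|Z''^Tu_k-\sqrt{\lambda_k}v_k|^2+\langle m,v_k\rangle^2\Big)\le C\big(1+\|Z-Z''\|_F^2\big).$$
Discard the indices whose summand exceeds a small constant $\tau'^2$, and those counted in Proposition 3.7. Since $H/P\le(PH)^{1/3}$, the bound (1) holds.

Every remaining $v_k$ lies in $\mathcal G_\tau$ and satisfies $|\langle m,v_k\rangle|\le\tau'$. For small $\tau$ and $\tau'$, Lemma 3.5(b) gives statement 2.

For small $\tau'$, we also have $v_k\in\mathcal A_\tau(Z'')$ and $|u_k-Z''v_k/\sqrt{\lambda_k}|\le\tau'/\sqrt a$. Hence (4) gives $\Delta(\sum_it_iu_{k_i})\le2\delta$ whenever all $|t_i|\le\sqrt a/\delta$. By orthonormality, this says that the characteristic function of the training law is within $2\delta$ of $e^{-|t|^2/2}$ on that cube. For $\delta$ small in terms of $\varepsilon,r,a$, Lévy's continuity theorem gives statement 1. ∎

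**The number of eigenvalues covered.** The set $\mathcal K_\varepsilon$ has order $N$ unless the features are nearly constant. Indeed, suppose that the empirical variances of the units sum to at least $2\varepsilon N$. This sum is the squared Frobenius norm of $(\mathrm{Id}-ee^T)F=(\mathrm{Id}-ee^T)Z$. At most $|\mathcal K_\varepsilon|$ squared singular values of this matrix reach $\varepsilon$, so
$$\varepsilon N\le2|\mathcal K_\varepsilon|\,\|Z'\|^2+2\|Z-Z'\|_F^2.$$
If $\mathcal I=o(NP)$, then (2) gives $|\mathcal K_\varepsilon|\ge cN$ with probability tending to one.

### 3.5 TRAINED BNNS IN THE LINEAR-WIDTH REGIME

**Theorem 3.9.** *Let $P/N\to\alpha$ and $P/N_0\to\alpha_0$ with $\alpha,\alpha_0\in(0,\infty)$. Fix the depth, Lipschitz activations and a temperature $T>0$. Assume that $h$ has bounded Lipschitz constant, that $\mathbb E|x^*|^2=O(N_0)$, and that $\sum_\mu\mathbb Ey_\mu^2=O(P)$. The labels may depend on the inputs in any way.*

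*Draw the parameters from the posterior, or from any data-dependent law $Q$ with $\mathcal F(Q)\le\mathcal F(p)$. Then, for fixed $\varepsilon$ and $r$, statements 1 and 2 of Theorem 3.3 hold with a set $\mathcal X$ such that $|\mathcal X|/P^{2/3}$ is bounded in probability.*

*Proof.* Induction over the layers gives $\mathbb E_pf(x)^2\le C(1+|x|^2/N_0)$. Since $\mathcal L\ge0$,
$$\mathcal I\le\mathbb E\,\mathrm{KL}(Q\|p)\le\mathbb E\,\mathcal F(p)=\mathbb E\,\mathbb E_p\mathcal L\le CP.$$
Let $\mathcal O_t$ be the event $\max_{\ell<L}\|W^\ell\|>t$. For large $t$, $p(\mathcal O_t)\le e^{-ct^2N}$. The entropy inequality
$$Q(\mathcal O_t)\le\frac{\mathrm{KL}(Q\|p)+\log2}{\log(1/p(\mathcal O_t))}$$
then gives $\mathbb P(\mathcal O_t)\le C/t^2$.

Replace $\phi$ by zero on $\mathcal O_t$. Assumption 3.1 now holds with a constant depending on $t$, and Theorem 3.3 gives at most $C_tP^{2/3}$ exceptions in expectation. Markov's inequality concludes the proof. ∎

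The theorem covers ReLU networks and mismatched labels. It also covers variational inference, provided that the variational objective is no worse than that of the prior.

### 3.6 APPLICATION TO THE SUBLINEAR-WIDTH REGIME

For weights independent of the sample, Theorem 3.3 gives $o(N)$ exceptions throughout the range $N/\Lambda\le P=o(N^2)$. When $N_0\propto N$, this range ends exactly at the sublinear-width regime $P\propto NN_0$. It cannot be extended.

**Theorem 3.10.** *Let $N_0=N$, let $P/(NN_0)\to\gamma\in(0,\infty)$, and let the inputs be standard Gaussian. There are $c=c(\gamma)>0$ and one-hidden-layer networks with activation $\operatorname{erf}(t/\sqrt2)$, zero biases and deterministic weights $\|W^1\|\le1$ with the following property. For large $N$, the expected number of $k\in\mathcal K_c$ for which both the training law and the test law of $\varphi_k$ are at distance at least $c$ from every Gaussian law is at least $cN$.*

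The proof is in Appendix C. Since $N\asymp\sqrt P$ here, the term $\sqrt P$ in (1) is optimal.

Heuristically, sampling perturbs the entries of the feature covariance by about $P^{-1/2}$, while its eigenvalues can be spaced $1/N$ apart. Sampling is thus forced to mix many population eigenvectors only when $P\ll N^2$. A similar mixing scale governs deformed Wigner matrices (Benigni, 2020).

## 4 CONCLUSION

For Lipschitz features of Gaussian latent data and eigenvalues bounded away from zero, sampling alone makes all but $O(\sqrt P)$ empirical Mercer eigenfunctions approximately Gaussian. In the linear-width regime, Bayesian training at positive temperature leaves at most $O(P^{2/3})$ exceptions.

Our results concern a fixed number of eigenfunctions at a time. They do not justify replacing the whole eigenfunction matrix by a Gaussian one inside the marginal likelihood, as the integral formulas of El Harzli & Cuenca Grau (2025) require. We also leave open whether the exponent $2/3$ is optimal, and whether weights drawn from the prior restore the SUA in the sublinear-width regime.

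## REFERENCES

- Á. Backhausz and B. Szegedy. On the almost eigenvectors of random regular graphs. *Ann. Probab.*, 2019.
- L. Benigni. Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
- L. Benigni and P. Lopatto. Quantitative eigenvector universality for generalized Wigner matrices. arXiv:2606.06419, 2026.
- A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin. On the principal components of sample covariance matrices. *Probab. Theory Relat. Fields*, 2016.
- P. Bourgade and H.-T. Yau. The eigenvector moment flow and local quantum unique ergodicity. *Commun. Math. Phys.*, 2017.
- A. Canatar, B. Bordelon and C. Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nat. Commun.*, 2021.
- S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.
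- P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- O. El Harzli and B. Cuenca Grau. Bayesian treatment of the spectrum of the empirical kernel in (sub)linear-width neural networks. *ICLR*, 2025.
- Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960, 2026.
- Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*, 2020.
- H. Hu and Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory*, 2023.
- R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 2006.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Q. Li and H. Sompolinsky. Statistical mechanics of deep linear neural networks: the backpropagating kernel renormalization. *Phys. Rev. X*, 2021.
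- C. Louart, Z. Liao and R. Couillet. A random matrix approach to neural networks. *Ann. Appl. Probab.*, 2018.
- R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440, 2026.
- A. Montanari and B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.
- M. Seddik, C. Louart, M. Tamaazousti and R. Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. *ICML*, 2020.
- J. Silverstein and Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
- J. Simon, M. Dickens, D. Karkada and M. DeWeese. The eigenlearning framework. *TMLR*, 2023.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- T. Tao and V. Vu. Random matrices: universal properties of eigenvectors. *Random Matrices Theory Appl.*, 2012.
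- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A PROOF OF LEMMA 3.6

Throughout the appendices we write $Z$ for $Z'$. Its rows are $g_\mu/\sqrt P$, where the $g_\mu$ are independent copies of $g$.

**(a)** With $D=U'-U$, the resolvent identity reads
$$R_z(U)-R_z(U')=\eta^{-1}R_z(U)\,(U^TD+D^TU')\,R_z(U').$$
The spectral theorem gives $\|UR_z(U)\|\le C$ and $\sum_zR_z(U)R_z(U)^*\preceq C\,\mathrm{Id}$, and likewise for $U'$. The sum in the lemma is therefore at most
$$C\eta^{-2}\sum_z\big(\|DR_z(U)\|_F^2+\|DR_z(U')\|_F^2\big)\le C\eta^{-2}\|D\|_F^2.$$
If $D$ has rank one, each difference has rank at most 2 and norm at most 2.

**(b)** We use the leave-one-out method (Silverstein & Bai, 1995), in a form that needs no stability analysis. Put $n=P\eta^2$ and
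$$G=(Z^TZ-z)^{-1},\qquad Y=\mathbb E[GZ^TZ]=\mathrm{Id}+z\,\mathbb EG,$$
$$B=\eta\operatorname{Im}Y=\eta^2\,\mathbb E[GZ^TZG^*],\qquad d=\operatorname{tr}\Sigma B.$$
Since $\eta\|G\|\le1$, we have $0\preceq B\preceq\mathbb EZ^TZ=\Sigma$. In particular $\operatorname{tr}B^2\le d$. Treating eigenvalues above and below $a/2$ separately gives
$$A_z\preceq C(B+\eta^2\mathrm{Id}),\qquad\text{hence}\qquad\mathbb E\|G\Sigma^{1/2}\|_F^2\le C\eta^{-2}(d+n).\tag{5}$$

*An approximate equation.* Let $G_1$ be the resolvent with the first row removed, and write $g=g_1$. Set
$$q=g^TG_1g/P,\qquad\bar q=\mathbb E\operatorname{tr}(\Sigma G)/P,\qquad\zeta=z(1+\bar q).$$
From $G_1-G=Ggg^TG_1/P$ we get $G_1g=(1+q)Gg$. By exchangeability, $Y=\mathbb E[Ggg^T]$. Therefore
$$(1+\bar q)Y=(\mathbb EG_1)\Sigma+\mathbb E[(\bar q-q)Ggg^T].$$
Multiplying by $z$ and rearranging,
$$Y(\Sigma-\zeta)=\Sigma-\mathcal E,\qquad\operatorname{Im}\zeta=\eta(1+d/n),\tag{6}$$
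where
$$\mathcal E=\frac zP\,\mathbb E[Ggg^TG_1]\,\Sigma+z\,\mathbb E[(\bar q-q)Ggg^T].$$

*The error.* We claim that
$$\|\mathcal E\|\le C\sqrt{d+n}\,/\,n.\tag{7}$$
For complex unit vectors $x,y$, exchangeability gives $\mathbb E|x^*Gg|^2=x^*Bx/\eta^2\le\eta^{-2}$. Independence gives $\mathbb E|g^TG_1y|^2\le\eta^{-2}$. The first term of $\mathcal E$ thus has norm at most $C/n$. For the second, by Cauchy–Schwarz it suffices to show
$$\mathbb E\big[|P(q-\bar q)|^2\,|g^Ty|^2\big]\le C\eta^{-2}(d+n).\tag{8}$$
Write
$$P(q-\bar q)=(g^TG_1g-\operatorname{tr}\Sigma G_1)+(\operatorname{tr}\Sigma G_1-\mathbb E\operatorname{tr}\Sigma G),$$
and note that $G_1-G$ has rank at most one and norm at most $2/\eta$.

Condition on $G_1$. By the Poincaré inequality, the first bracket has $L^4$ norm at most $C\big\||G_1g|\big\|_{L^4}\le C(\|G_1\Sigma^{1/2}\|_F+\eta^{-1})$. Also $\|g^Ty\|_{L^4}\le C$. By Hölder's inequality and (5), its contribution obeys (8).

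The second bracket is independent of $g$. Its second moment is at most $8\eta^{-2}+2\operatorname{Var}(\operatorname{tr}\Sigma G)$, and the Poincaré inequality gives
$$\operatorname{Var}(\operatorname{tr}\Sigma G)\le\frac4P\,\mathbb E\|ZG\Sigma G\|_F^2\le\frac Cn\,\mathbb E\|G\Sigma^{1/2}\|_F^2.$$
Since $n\ge1$, (5) now gives (8), and hence (7).

*Conclusion.* By (6) and (7),
$$\|B\|\le\eta\|Y\|\le\frac{\eta(1+\|\mathcal E\|)}{\operatorname{Im}\zeta}\le\frac n{n+d}+\frac C{\sqrt{n+d}}\le C\sqrt{\frac n{n+d}}.$$
Thus $\operatorname{tr}B^4\le\|B\|^2d\le Cn$. By (5) and monotonicity of eigenvalues, $\operatorname{tr}A_z^4\le C(n+N\eta^8)\le Cn$. ∎

## B PROOF OF PROPOSITION 3.8

Let $\Delta^*$ be the supremum of the left side of (4). It suffices to show that $\mathbb E\Delta^*\to0$ along every sequence of models with $P\to\infty$ and $\tau\to0$. Enlarging $\tau$ can only increase $\Delta^*$, so we assume $\tau\ge P^{-1/20}$. Lemma 3.5 then gives
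$$\mathsf w(\mathcal C)/\tau=o(\sqrt P).\tag{9}$$
Constants may now depend on $\delta$, and "w.h.p." means with probability tending to one. For fixed $\eta$ and large $P$, Lemma 3.6(b) and Hölder's inequality give
$$\mathbb E\|R_z(Z)\|_F^2=\operatorname{tr}A_z\le N^{3/4}(CP\eta^2)^{1/4}\le CP\sqrt\eta.\tag{10}$$
Let $\chi_M$ denote clipping to $[-M,M]$. For $u\in\mathbb R^P$, let $[u]_M$ have coordinates $\chi_M(\sqrt Pu_\mu)/\sqrt P$.

**Step 1: large coordinates carry little mass.** We show that for each $\rho>0$ there is $M\ge1$ such that, w.h.p.,
$$|Zw-[Zw]_{M/2}|\le\rho\quad\text{for all }w\in\mathcal A_\tau(Z).\tag{11}$$

Fix a small $\eta$ and suppose $\|Z\|\le C_0$ and $\tau\le\eta$. For $u=Zw$, some $z\in\mathcal Z_\eta$ satisfies $|(ZZ^T-z)u|\le3C_0\eta$. Hence $|\langle u,s\rangle|\le3C_0|R_z(Z^T)s|$ for all $s\in\mathbb R^P$.

The matrix $\tilde A=\mathbb E\,R_z(Z^T)^*R_z(Z^T)$ is invariant under permutations of the samples, so it has $e$ as an eigenvector and is scalar on $e^\perp$. Its norm is at most 1. Its trace is at most $\operatorname{tr}A_z+P\eta^2/a^2\le CP\sqrt\eta$. For a unit vector $s$ with at most $\theta P$ nonzero coordinates, it follows that
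$$s^T\tilde As\le C\sqrt\eta+\langle s,e\rangle^2\le C\sqrt\eta+\theta.$$
If $\theta\le\sqrt\eta$, concentration gives $|R_z(Z^T)s|\le C\eta^{1/4}$ outside probability $e^{-cP\eta^{5/2}}$.

For $\theta$ small enough, we may take a union bound over $z$, over the supports, and over a $\frac12$-net of the unit sphere of each support. Thus, w.h.p., every such $u$ has norm at most $C\eta^{1/4}$ on every set of at most $\theta P$ coordinates. At most $4C_0^2P/M^2$ coordinates of $\sqrt Pu$ exceed $M/2$ in absolute value. Choosing $\eta$, then $\theta$, then $M$ proves (11).

**Step 2: a relaxation.** For $\beta,M\ge1$, define the nonnegative penalty
$$\pi(w,E)=\sup_{b\in\mathcal G_\tau}\big\langle b,\,Z^T[Zw]_M-Ew\big\rangle+\big|[Zw]_M-[Zw]_{M/2}\big|^2$$
and the value
$$\Psi(Z)=\sup\Big\{\Delta\Big(\sum_ic_i[Zw_i]_M\Big)-\beta\sum_i\pi(w_i,E_i)\Big\}.$$
The supremum runs over $w_i\in\mathcal G_\tau$, $E_i\in[a,1/a]$ and $|c_i|\le1/\delta$. Taking all $w_i=0$ shows that $0\le\Psi\le2$.

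If (11) holds and $\|Z\|\le C_0$, each $w\in\mathcal A_\tau(Z)$ has $\pi(w,E)\le\tau+C_0\rho+\rho^2$ for some $E$. Therefore
$$\Delta^*\le\Psi(Z)+2r\rho/\delta+\beta r(\tau+C_0\rho+\rho^2).\tag{12}$$

**Step 3: replacement by Gaussian rows.** Let $\tilde Z$ have independent rows $\mathcal N(0,\Sigma/P)$, and keep the same set $\mathcal G_\tau$. We show that, for fixed $\beta$ and $M$,
$$\mathbb E\Psi(Z)-\mathbb E\Psi(\tilde Z)\to0.\tag{13}$$
The argument is a max–min version of Lindeberg's method (Chatterjee, 2006; Montanari & Saeed, 2022).

We use two identities. The first is $|x|=\max_{|\omega|=1}\operatorname{Re}(\omega x)$ for complex $x$. The second is $\psi(q)=\max_t\min_{s=\pm1}\{\psi(t)+s(q-t)\}$ for a 1-Lipschitz function $\psi$ on an interval containing $q$. They give
$$\Psi(Z)=\sup_{\mathbf a}\inf_{\mathbf b}\frac1P\sum_\mu\ell_{\mathbf{ab}}(g_\mu).$$
Here $\mathbf a=((w_i,E_i,c_i)_i,\omega,t)$ with $0\le t\le(rM/\delta)^2$, and $\mathbf b=((b_i)_i,s)$ with $b_i\in\mathcal G_\tau$. With $V=\sum_ic_i\chi_M(\langle w_i,g\rangle)$, the loss is
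$$\ell_{\mathbf{ab}}(g)=\operatorname{Re}\big[\omega(e^{\mathrm iV}-e^{-t/2})\big]+s(V^2-t)-\beta\sum_i\Big(\langle b_i,g\rangle\,\chi_M(\langle w_i,g\rangle)-E_i\langle b_i,w_i\rangle\Big).$$

On the event $\|Z\|\le C_0$, each of the following modifications changes the value by an arbitrarily small amount, with parameters independent of $P$. The same is true for $\tilde Z$.

1. Clip $\langle b_i,g\rangle$ at a large level $M'$. The error is at most $\beta rMC_0^2/M'$. Each $\ell_{\mathbf{ab}}$ is now a uniformly bounded, uniformly Lipschitz function of $2r$ projections along $\mathcal G_\tau$.
2. Restrict $\mathbf a$ and $\mathbf b$ to fine nets inside their ranges, of cardinality $e^{O(P)}$. This is possible because the objective is now uniformly Lipschitz in the parameters.
3. For a large constant $\vartheta$, replace the max–min, with error $O(1/\vartheta)$, by
$$\frac1{\vartheta P}\log\sum_{\mathbf a}\Big(\sum_{\mathbf b}e^{-\vartheta\sum_\mu\ell_{\mathbf{ab}}(g_\mu)}\Big)^{-1}.\tag{14}$$

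All these quantities are bounded, so it suffices to compare the expectations of (14). Replace the rows one at a time. As a function of a single row $g$, (14) equals a term independent of $g$ plus
$$\frac1{\vartheta P}\log\sum_{\mathbf a}p_{\mathbf a}\Big(\sum_{\mathbf b}p_{\mathbf b|\mathbf a}\,e^{-\vartheta\ell_{\mathbf{ab}}(g)}\Big)^{-1},$$
where $p_{\mathbf a}$ and $p_{\mathbf b|\mathbf a}$ are probability weights determined by the other rows.

The arguments of the reciprocal and of the logarithm lie in a fixed compact subset of $(0,\infty)$. Approximate both functions there uniformly by polynomials. The logarithm becomes a fixed linear combination of weighted averages of products of boundedly many factors $e^{-\vartheta\ell_{\mathbf{ab}}(g)}$.

Each product is a bounded Lipschitz function of boundedly many projections along $\mathcal G_\tau$. By Lemma 3.5(b), replacing $g$ by a Gaussian vector changes its expectation by $o(1)$, uniformly in the indices. Each of the $P$ replacements therefore costs $o(1/P)$, which proves (13).

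**Step 4: the Gaussian case.** We show that for each $\epsilon>0$ there is $\beta$ such that, for every fixed $M\ge1$, we have $\Psi(\tilde Z)\le3\epsilon$ w.h.p.

Take $\beta=\eta^{-3}$ with $\eta$ small. Call $\tilde Z$ *regular* if $\|\tilde Z\|\le C_0$ and $\|R_z(\tilde Z)\|_F\le C\eta^{1/4}\sqrt P$ for all $z\in\mathcal Z_\eta$. The bound (10) also applies to $\tilde Z$, so by concentration $\tilde Z$ is regular w.h.p.

Suppose $\tilde Z$ is regular, and consider parameters at which the objective in $\Psi(\tilde Z)$ is positive. Then $\sum_i\pi(w_i,E_i)\le2/\beta$. Let $S$ be the set of coordinates at which some $\tilde Zw_i$ is clipped at level $M$. The second term of the penalty gives
$$|S|M^2\le8P/\beta.\tag{15}$$
The polar of $\mathcal G_\tau$ is contained in $\mathbb B+\tau^{-1}\overline{\operatorname{conv}}\,\mathcal C$. The first term of the penalty therefore shows that $(\tilde Z^T\tilde Z-E_i)w_i$ belongs to
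$$\mathcal R_S=\frac2\beta\big(\mathbb B+\tau^{-1}\overline{\operatorname{conv}}\,\mathcal C\big)+\{\tilde Z^Ts:\operatorname{supp}s\subset S,\ |s|\le C_0\}.$$

Now fix any deterministic $S$ with $|S|\le8P/\beta$. By (9), $\mathsf w(\mathcal R_S)\le C\sqrt{P/\beta}$. Let $\mathcal V_S$ be the set of $w\in\mathbb B$ such that $y=(\tilde Z^T\tilde Z-E)w\in\mathcal R_S$ for some $E\in[a,1/a]$. If $z\in\mathcal Z_\eta$ and $|E-\operatorname{Re}z|\le\eta$, then
$$w=\eta^{-1}R_z(\tilde Z)\,y+\eta^{-1}(E-z)\,R_z(\tilde Z)\,w.$$
Taking real parts shows that $\mathcal V_S$ is a union of at most $C/\eta$ sets, each of width at most
$$\eta^{-1}\mathsf w(\mathcal R_S)+\sqrt2\,\|R_z(\tilde Z)\|_F\le C\eta^{1/4}\sqrt P.$$
Write $u_{S^c}$ for $u$ with its coordinates in $S$ set to zero. By Sudakov's inequality, the set
$$\mathcal W_S=\Big\{\Big(\tilde Z\sum_ic_iw_i\Big)_{S^c}:w_i\in\mathcal V_S,\ |c_i|\le1/\delta\Big\}$$
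has an $\epsilon/2$-net of log-cardinality at most $C_\epsilon\sqrt\eta\,P+o(P)$.

Let $O$ be an independent Haar orthogonal transformation of the coordinates outside $S$. Then $O\tilde Z$ has the same law as $\tilde Z$. This substitution preserves regularity and $\mathcal V_S$, and it maps $\mathcal W_S$ to $O\mathcal W_S$.

Condition on $\tilde Z$. For each net point $u$, the vector $Ou$ is uniform on a sphere of bounded radius in $\mathbb R^{S^c}$. The mean of $\frac1P\sum_\mu e^{\mathrm i\sqrt P(Ou)_\mu}$ is therefore $e^{-|u|^2/2}+O(1/\beta)+o(1)$. For small $\eta$, concentration on the sphere gives $\mathbb P(\Delta(Ou)>\epsilon)\le Ce^{-c\epsilon^2P}$, with $c$ independent of $\eta$.

For $\eta$ small enough, we can take a union bound over the net and over all $S$. Hence, w.h.p., $\Delta\le2\epsilon$ on every $\mathcal W_S$. This event does not involve $M$.

Finally, by (15), the vector $\sum_ic_i[\tilde Zw_i]_M$ lies within $(r/\delta)\sqrt{8/\beta}$ of $\mathcal W_S$. For small $\eta$ this gives $\Psi(\tilde Z)\le3\epsilon$.

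**Conclusion.** Given $\epsilon$, choose $\beta$ by Step 4. Choose $\rho$ so that the additive error in (12) is eventually at most $\epsilon$, and then choose $M$ by Step 1. By (12) and (13), $\limsup\mathbb E\Delta^*\le4\epsilon$. ∎

## C PROOF OF THEOREM 3.10

Let $\sigma(t)=\operatorname{erf}(t/\sqrt2)$, which is odd and 1-Lipschitz. For a standard Gaussian scalar $\xi$, the variable $\sigma(\xi)$ is uniform on $[-1,1]$. It has variance $1/3$ and fourth cumulant $-2/15$. By continuity there is $\delta_0\in(0,1/6)$ such that every variance in $[\frac13-\delta_0,\frac13]$ is attained by some $\sigma(w\xi)$, $0<w\le1$, with fourth cumulant at most $-1/10$.

Choose $W^1$ diagonal with such entries, so that unit $j$ has variance $s_j=\frac13-\delta_0j/N$. The coordinates of $g$ are independent and symmetric, $m=0$, and $\Sigma=\operatorname{diag}(s_j)$.

We use the notation of Appendix A with $a=1/6$ and $\eta=K/N$, where $K$ is a large constant. Then $n\asymp K^2$, with constants depending on $\gamma$. By sign symmetry $Y$ is diagonal, so (6) gives
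$$B_{jj}=\eta\operatorname{Im}\frac{s_j-\mathcal E_{jj}}{s_j-\zeta}.$$
Also $B=\mathbb E\sum_k\psi_z(\lambda_k)v_kv_k^T$, where $\psi_z(\lambda)=\eta^2\lambda/|\lambda-z|^2$.

Consider the grid points whose real part lies in the middle third of $[\frac13-\delta_0,\frac13]$. There are at least $cN/K$ of them. Since $\sum_z\psi_z(\lambda)\le C$ for all $\lambda\ge0$, at least half of them satisfy $d\le\operatorname{tr}B\le CK$. For these points, (6), (7) and $|\bar q|\le N/(P\eta)$ give, when $K$ is large,
$$\|\mathcal E\|\le C/K,\qquad\eta\le\operatorname{Im}\zeta\le2\eta,\qquad|\zeta-z|\le C/K.$$
Some $s_j$ then lies within $\eta$ of $\operatorname{Re}\zeta$. For this $j$, we have $B_{jj}\ge s_j/5-C/K\ge1/40$. By Cauchy–Schwarz,
$$40^{-2}\le\Big(\mathbb E\sum_k\psi_z(\lambda_k)\,v_k(j)^2\Big)^2\le CK\;\mathbb E\sum_k\psi_z(\lambda_k)\|v_k\|_4^4.$$
Summing over these grid points gives $\mathbb E\sum_k\|v_k\|_4^4\ge cN/K^2$. Fix $K$. As $\|v_k\|_4\le1$, there is $c_1>0$ such that the expected number of $k$ with $\|v_k\|_4^4\ge c_1$ is at least $c_1N$.

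By independence of the coordinates, each such $\langle v_k,g\rangle$ has fourth cumulant at most $-c_1/10$ at a test point. Since $N/P\to0$, we have $\|Z^TZ-\Sigma\|\to0$ in probability (Vershynin, 2018). Thus all $\lambda_k$ lie in $[1/7,1/2]$ w.h.p.

The corresponding test laws are uniformly sub-Gaussian and have fourth cumulant bounded away from zero. They lie in a weakly compact set containing no Gaussian law, and so are at a fixed positive distance from all Gaussian laws.

Finally, since $N/P\to0$, the Vapnik–Chervonenkis theorem for half-spaces shows that the training and test distribution functions of all linear functionals of $g$ differ uniformly by $o(1)$ w.h.p. The same conclusion therefore holds for the training laws. ∎
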